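\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}

\title{Limits of Polynomial-Time Kernel Biclustering\\ in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel biclustering is consistent when its empirical risk is minimized up to a vanishing error. We determine how small this error can be made in polynomial time, for any fixed number $m\ge2$ of biclusters. Let $\cW^*$ be the optimal risk and $T$ the total dispersion of the data. For every radial kernel on Hilbert space, a simple algorithm attains $\cW^*+(T-\cW^*)/m+\varepsilon T$. Unless NP has subexponential-time algorithms, this guarantee is optimal at every value of $\cW^*/T$, once the covariates have a large enough constant dimension. Under the same hypothesis, the threshold for the additive error with a Gaussian kernel of bandwidth $\sigma$ is exactly $1/m$, even for real covariates. For functional covariates with mean squared distance at most $\lambda$, it is exactly $(1-e^{-\lambda/\sigma^2})/m$. A bound on any higher moment brings the threshold down to zero. Finally, for $m\ge6$ it is NP-hard to distinguish Gaussian risk zero from Gaussian risk at least $1/(m+26)$.
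\end{abstract}

\section{Introduction}

In many data sets, each group of individuals is homogeneous only on its own group of covariates. Block-diagonal biclustering looks for this structure. It divides both the individuals and the covariates into $m$ groups and pairs the groups with each other.

Fraiman and Li \cite{FL} formulated the task as a variant of $k$-means in which each cluster measures distances on its own covariates, with a norm normalized by their number. Matabuena, Vidal, Madrid Padilla and Sejdinovic \cite{MVPS} extended this formulation to kernels and to covariates in a Hilbert space, building on kernel $k$-groups \cite{FRV}. They give two kinds of guarantee. The first is a polynomial running time for a local search, AKKB. The second, which follows \cite{BDL}, is the consistency of any solution whose empirical risk is within $\delta_n\to0$ of the minimum. This leaves open whether AKKB, or any other efficient algorithm, can produce such a solution.

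Results on neighbouring problems suggest that it should be possible. Exact $2$-means is NP-hard \cite{ADHP}, but for a fixed number of clusters both $k$-means \cite{KSS} and kernel $k$-means \cite{JKLZ} can be approximated within a factor $1+\varepsilon$ in polynomial time. Checkerboard biclustering has constant-factor approximations \cite{ADK,PHG}, and its monochromatic version has an additive approximation scheme \cite{WUB}. For the block-diagonal objective, Fraiman and Li describe exact minimization as intractable. We know of no earlier approximation guarantee or hardness of approximation for it.

In this paper we show that the block-diagonal objective has a positive approximation threshold, and we compute it. One can always give up a single bicluster by handing it almost all the covariates. The other $m-1$ biclusters can then be fitted at least as well as in the optimal solution, with one covariate each. Under a standard complexity hypothesis, no polynomial-time algorithm has a better worst-case guarantee. The proof uses the normalization of the norm. An outlying covariate is harmless only if it is averaged with many others, and finding enough suitable companions for it is a hard expansion problem.

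\subsection{Outline of contributions}

The number $m\ge2$ of biclusters is fixed throughout. The lower bounds in items 2 and 3 assume that NP has no subexponential-time algorithms.

\begin{enumerate}
\item For every radial kernel, we give a polynomial-time algorithm that explains a fraction $1-1/m$ of the dispersion explained by the optimal biclustering, up to an arbitrarily small fraction of the total dispersion (Theorem~\ref{thm:upper}).

\item We prove a matching lower bound for every such kernel and every level of the optimal risk, with covariates of large constant dimension (Theorem~\ref{thm:curve}). For bounded kernels, and for the linear objective of \cite{FL}, the fraction $1-1/m$ is already optimal for real matrices (Theorem~\ref{thm:scalar}).

\item For bounded kernels, we show that second moments, the order assumed in \cite{MVPS}, are the borderline. The lower bound holds with a bounded second moment, whereas a bound on a moment of any order $q>2$ yields an additive approximation scheme (Theorem~\ref{thm:scheme} and Corollary~\ref{cor:gauss}).

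\item Assuming only $\mathrm P\ne\mathrm{NP}$, we place the threshold for bounded kernels between $1/(m+26)$ and $1/m$ when $m\ge6$. This lower bound holds even for data that admit a perfect biclustering (Theorem~\ref{thm:np}).
\end{enumerate}

\subsection{Notation}

Let $\HH\neq\{0\}$ be a separable real Hilbert space. The data are $X_r=(X_r^1,\dots,X_r^p)\in\HH^p$ for $r\in\cJ=\{1,\dots,n\}$. The covariates are indexed by $\cI=\{1,\dots,p\}$, and $n,p\ge m$. For a nonempty $I\subseteq\cI$, the normalized squared distance is
\[
\Delta_I(r,s)=\frac1{|I|}\sum_{i\in I}\Delta_i(r,s),
\qquad \Delta_i(r,s)=\norm{X_r^i-X_s^i}_{\HH}^2 .
\]
The symbol $\E_n$ denotes the average over all $n^2$ pairs $(r,s)$. The moment of order $q$ of the data is
\[
M_q=\frac1p\sum_{i\in\cI}\E_n\,\Delta_i^{q/2},
\]
so $M_2$ is the mean squared distance between individuals. We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$.

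\subsection{Outline of the paper}

Section~\ref{sec:prelim} describes the kernels and the two known hardness results that we use. Section~\ref{sec:main} defines the problem and states the algorithmic results and the lower bounds. Section~\ref{sec:gauss} draws the consequences for the Gaussian kernel, and Section~\ref{sec:disc} discusses what remains open. The proofs of the lemmas and theorems are in Appendix~\ref{app}.

\section{Mathematical models}

\subsection{Preliminary models}\label{sec:prelim}

\subsubsection{Radial kernels and dispersion}

We describe a \emph{radial kernel} by a function $\psi:[0,\infty)\to[0,\infty)$ that is continuous, nondecreasing, concave and not identically zero, with $\psi(0)=0$. We require that every separable Hilbert space have a feature map $\phi$ into another Hilbert space with
\[
\norm{\phi(x)-\phi(y)}^2=2\psi\big(\norm{x-y}^2\big).
\]
By Schoenberg's theorem \cite{Sch}, every nonconstant continuous kernel $f(\norm{x-y})$ that is positive definite in infinite dimension has this form, with $\psi(t)=f(0)-f(\sqrt t)$. The main examples are the Gaussian kernel $\psi(t)=1-e^{-t/\sigma^2}$ used in \cite{MVPS}, the energy distance $\psi(t)=\sqrt t$, and the linear kernel $\psi(t)=t/2$ used in \cite{FL}. When $\psi$ is bounded we scale it so that $\sup\psi=1$, and speak of a \emph{bounded kernel}. Concavity gives
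\begin{equation}\label{eq:concave}
\psi(s+t)\le\psi(s)+\psi(t),\qquad \psi(ct)\le c\,\psi(t)\quad(c\ge1).
\end{equation}

Let $\phi_I(X_r)$ be the feature vector of $(X_r^i)_{i\in I}$ for the normalized norm. The \emph{dispersion} of the individuals $J$ on the covariates $I$ is
\begin{equation}\label{eq:disp}
D(J,I)=\frac1{n|J|}\sum_{r,s\in J}\psi\big(\Delta_I(r,s)\big)
=\min_c\frac1n\sum_{r\in J}\norm{\phi_I(X_r)-c}^2,
\end{equation}
with $D(\emptyset,I)=0$. The \emph{total dispersion} is $T=D(\cJ,\cI)$. By Jensen's inequality, $T\le\psi(M_2)$.

\begin{lemma}\label{lem:basic}
Let $I\subseteq\cI$ be nonempty and let $J,J'\subseteq\cJ$ be disjoint. Then:
\begin{enumerate}
\item[(a)] $D(J,I)+D(J',I)\le D(J\cup J',I)$;
\item[(b)] $D(J,\{i\})\le D(J,I)$ for some $i\in I$;
\item[(c)] $D(J,I)\le (p/|I|)\,D(J,\cI)$.
\end{enumerate}
\end{lemma}

\subsubsection{Two hard problems}

Most of our lower bounds use the hypothesis
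\begin{equation}\tag{H}
\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{DTIME}\big(2^{N^\epsilon}\big),
\end{equation}
which follows from the Exponential Time Hypothesis. In a bipartite graph $G=(U,V,E)$, we write $N(S)\subseteq U$ for the neighbourhood of $S\subseteq V$.

\begin{known}[Khot and Saket \cite{KS}]\label{thm:KS}
Assume {\rm(H)} and fix $\tau,\gamma>0$. No polynomial-time algorithm, given a constant $\beta\in(0,1]$ and a bipartite graph $G=(U,V,E)$, distinguishes the following cases.
\begin{itemize}
\item {\sc Yes:} some $S\subseteq V$ with $|S|\ge\beta|V|$ has $|N(S)|\le\gamma|U|$.
\item {\sc No:} every $S\subseteq V$ with $|S|\ge\tau\beta|V|$ has $|N(S)|\ge(1-\gamma)|U|$.
\end{itemize}
\end{known}

\begin{known}[H\aa stad \cite{Has}]\label{thm:Has}
Fix $\epsilon>0$. Given a CNF formula with three literals per clause, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least a fraction $1/8-\epsilon$ of its clauses.
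\end{known}

\subsection{Approximation of the biclustering risk}\label{sec:main}

\subsubsection{Mathematical definition}

A biclustering consists of a partition $\cA=(\cI_1,\dots,\cI_m)$ of $\cI$ into nonempty sets and a partition $\cB=(\cJ_1,\dots,\cJ_m)$ of $\cJ$. We put
\[
\cW(\cA,\cB)=\sum_{j=1}^mD(\cJ_j,\cI_j),\qquad
\cW(\cA)=\min_{\cB}\cW(\cA,\cB),\qquad
\cW^*=\min_{\cA}\cW(\cA).
\]
The sets $\cJ_j$ may be empty; by Lemma~\ref{lem:basic}(a), this does not change the minima. Equation~\eqref{eq:disp} gives
\[
\cW(\cA)=\min_{c_1,\dots,c_m}\frac1n\sum_{r\in\cJ}\min_j\norm{\phi_{\cI_j}(X_r)-c_j}^2,
\]
so this is the empirical risk in the consistency theorems of \cite{FL,MVPS}. A \emph{$\delta$-minimizer} is a biclustering with $\cW(\cA,\cB)\le\cW^*+\delta$. Placing all individuals in one cluster, with the single covariate supplied by Lemma~\ref{lem:basic}(b), shows that $\cW^*\le T$.

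The kernel, $m$ and all accuracy parameters are constants, while $n$ and $p$ grow. Data are given by rational coordinates. Whenever an algorithm evaluates $\psi$, we assume that this can be done to any relative precision in polynomial time, as in the three examples above. We omit the resulting rounding errors, which can be absorbed in the accuracy parameters.

\subsubsection{Optimization algorithm}

Once the covariates are partitioned, the individuals can be partitioned almost optimally. The argument is the sampling method of Inaba, Katoh and Imai \cite{IKI}.

\begin{lemma}\label{lem:rows}
Given $\cA$ and an integer $t\ge1$, one can find $\cB$ with $\cW(\cA,\cB)\le(1+1/t)\cW(\cA)$ in time $n^{mt}$ times a polynomial.
\end{lemma}

For $0<\varepsilon\le1$, let $t=\lceil3/\varepsilon\rceil$. Our algorithm has three steps.
\begin{enumerate}
\item If $p\le mt$, list all partitions $\cA$. Otherwise, list those in which $m-1$ clusters consist of a single covariate.
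\item Apply Lemma~\ref{lem:rows} to each partition in the list.
\item Return the biclustering of smallest risk.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every radial kernel and fixed $m\ge2$ and $\varepsilon\in(0,1]$, this algorithm runs in polynomial time and returns a biclustering with
\[
\cW(\cA,\cB)\le\cW^*+\frac{T-\cW^*}{m}+\varepsilon T .
\]
\end{theorem}

Equivalently, $T-\cW(\cA,\cB)\ge(1-1/m)(T-\cW^*)-\varepsilon T$. Under a moment condition, a longer list removes the loss.

\begin{theorem}\label{thm:scheme}
Fix a bounded kernel, $m\ge2$, $q>2$, $M<\infty$ and $\delta>0$. There is a polynomial-time algorithm that returns a $\delta$-minimizer for all data with $M_q\le M$.
\end{theorem}

\subsubsection{Lower bounds}

When $\cW^*=\rho T$, Theorem~\ref{thm:upper} attains a risk arbitrarily close to $\big(\rho+(1-\rho)/m\big)T$. Our main result shows that this cannot be improved at any $\rho$.

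\begin{theorem}\label{thm:curve}
Assume {\rm(H)}. Fix a radial kernel, $m\ge2$, $\rho\in[0,1)$, $\lambda>0$ and $\varepsilon>0$. There is a constant $d$ such that, if $\dim\HH\ge d$, no polynomial-time algorithm distinguishes
\[
\cW^*\le(\rho+\varepsilon)\,T
\qquad\text{from}\qquad
\cW^*\ge\Big(\rho+\frac{1-\rho}m-\varepsilon\Big)T .
\]
This holds even for data with $\Delta_{\cI}(r,s)\le\lambda$ for all $r,s$ and $T\ge(1-\varepsilon)\psi(\lambda)$.
\end{theorem}

Taking $\rho=0$ also rules out every constant-factor approximation of $\cW^*$, already for two biclusters. For the kernels of \cite{FL,MVPS}, this case needs only real covariates.

\begin{theorem}\label{thm:scalar}
Assume {\rm(H)} and let $\HH=\mathbb R$. Fix a bounded kernel or the linear kernel, $m\ge2$ and $\varepsilon>0$. No polynomial-time algorithm distinguishes $\cW^*\le\varepsilon T$ from $\cW^*\ge(1/m-\varepsilon)T$ for data with $T>0$. For a bounded kernel, this holds even for data with $T\ge1-\varepsilon$.
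\end{theorem}

The last theorem gives a slightly smaller gap under a weaker hypothesis.

\begin{theorem}\label{thm:np}
Let $\HH=\mathbb R$, and fix a bounded kernel and $m\ge6$. It is NP-hard to distinguish $\cW^*=0$ from $\cW^*\ge1/(m+26)$.
\end{theorem}

\section{Consequences for the Gaussian kernel}\label{sec:gauss}

\subsection{The attainable error}

For a class of data sets, let $\delta^*$ be the infimum of the $\delta$ for which some polynomial-time algorithm returns a $\delta$-minimizer on the whole class.

\begin{corollary}\label{cor:gauss}
Assume {\rm(H)}. For the Gaussian kernel with fixed bandwidth $\sigma$ and fixed $m\ge2$, the thresholds are as follows.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
Class of data & Space $\HH$ & $\delta^*$\\
\midrule
unrestricted & any & $1/m$\\
$M_2\le\lambda$ & infinite-dimensional & $(1-e^{-\lambda/\sigma^2})/m$\\
$M_q\le M$, with $q>2$ & any & $0$\\
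\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The first two upper bounds follow from Theorem~\ref{thm:upper} and $T\le\psi(M_2)\le1$. The third is Theorem~\ref{thm:scheme}. Suppose that $\delta$ is below the value in the first or second row. For small $\varepsilon$, it is then smaller than the gap in Theorem~\ref{thm:scalar}, or in Theorem~\ref{thm:curve} with $\rho=0$, respectively. The risk of a $\delta$-minimizer would separate the two cases of that theorem.
\end{proof}

By Lemma~\ref{lem:rows}, the lower bounds also apply to algorithms that return only a covariate partition with $\cW(\cA)\le\cW^*+\delta$.

\subsection{The median heuristic}

The experiments in \cite{MVPS} select the bandwidth by the median heuristic. Suppose that $\sigma^2$ is the median of the values $\Delta_{\cI}(r,s)$. In the data constructed for Theorem~\ref{thm:curve} with $\rho=0$ and $\lambda=1$, more than half of these values lie in $[1-2\eta,1]$, where $\eta$ is arbitrarily small. Hence $\sigma^2\in[1-2\eta,1]$. By \eqref{eq:concave}, every risk is within a factor $1/(1-2\eta)$ of its value at $\sigma=1$. Under (H), no error below $(1-e^{-1})/m$ can therefore be guaranteed for functional covariates with this bandwidth rule.

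\subsection{Estimation from a sample}

The same obstacle applies to the population risk. Take $\delta$ below the threshold in one of the first two rows of Corollary~\ref{cor:gauss}. Suppose that a polynomial-time estimator, using a number of observations polynomial in $p$, has expected excess risk at most $\delta$ for every distribution in the corresponding class. Run it on samples from the uniform distribution on a hard data set. Fix $\delta'$ strictly between $\delta$ and the gap. By Markov's inequality, its covariate partition has $\cW(\cA)\le\cW^*+\delta'$ with probability at least $1-\delta/\delta'$. Repetition and Lemma~\ref{lem:rows} then solve the problem of Theorem~\ref{thm:KS} in randomized polynomial time.

\section{Discussion and future work}\label{sec:disc}

The consistency theorem of \cite{MVPS} keeps $p$ fixed, and in that regime all covariate partitions can be enumerated. Our results concern algorithms that are also polynomial in $p$, as applications to gene expression require. Under (H), such algorithms cannot meet the assumption $\delta_n\to0$ uniformly over data with a bounded second moment. These are worst-case statements, and they do not conflict with good performance of AKKB on particular data. The exponents in our algorithms grow with the accuracy, so their purpose is to locate the threshold.

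Three questions remain. First, we do not obtain the exact constant $1/m$ from $\mathrm P\ne\mathrm{NP}$ alone. Our reductions run in polynomial time, so NP-hardness of the problem in Theorem~\ref{thm:KS} would give it. Second, we have not determined the threshold for real covariates under the condition $M_2\le\lambda$. Third, $M_2$ is an average over covariates, and our hard data contain one covariate with variance of order $p$. It would be interesting to find the threshold when every covariate has unit variance and the bandwidth is fixed.

\appendix
\section{Mathematical proofs}\label{app}

\subsection{Algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (a), use the optimal center of $J\cup J'$ for both $J$ and $J'$ in \eqref{eq:disp}. For (b), concavity gives $\psi(\Delta_I)\ge|I|^{-1}\sum_{i\in I}\psi(\Delta_i)$, so $D(J,I)$ is at least the average of the numbers $D(J,\{i\})$. For (c), combine $\Delta_I\le(p/|I|)\Delta_{\cI}$ with \eqref{eq:concave}.
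\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Let $(\cJ_1,\dots,\cJ_m)$ attain $\cW(\cA)$. For a nonempty $\cJ_j$, draw $s_1,\dots,s_t$ independently and uniformly from $\cJ_j$, and put $c_j=t^{-1}\sum_a\phi_{\cI_j}(X_{s_a})$. The bias--variance identity gives
\[
\E\,\frac1n\sum_{r\in\cJ_j}\norm{\phi_{\cI_j}(X_r)-c_j}^2=\Big(1+\frac1t\Big)D(\cJ_j,\cI_j),
\]
so some $t$-tuple does at least this well. Try all $n^{mt}$ choices of one tuple per cluster, assign each individual to its nearest center, and keep the best partition. The required distances are
\[
\norm{\phi_{\cI_j}(X_r)-c_j}^2=\frac2t\sum_a\psi\big(\Delta_{\cI_j}(r,s_a)\big)-\frac1{t^2}\sum_{a,b}\psi\big(\Delta_{\cI_j}(s_a,s_b)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The list has at most $\max(m^{mt},mp^{m-1})$ members, so the running time is polynomial. Put $\Theta=\cW^*+(T-\cW^*)/m$, so that $\cW^*\le\Theta\le T$. We claim that some listed partition has $\cW(\cA)\le\Theta+T/t$. This is clear if $p\le mt$.

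Let $p>mt$ and take an optimal biclustering $(\cA,\cB)$. For each $j$, define $\cA^{(j)}$ as follows. Replace every $\cI_l$ with $l\ne j$ by the singleton that Lemma~\ref{lem:basic}(b) provides for $\cJ_l$. Give the remaining $p-m+1$ covariates to cluster $j$. By Lemma~\ref{lem:basic}(c),
\[
\cW(\cA^{(j)},\cB)\le\cW^*-D(\cJ_j,\cI_j)+\frac t{t-1}\,D(\cJ_j,\cI).
\]
Lemma~\ref{lem:basic}(a) gives $\sum_jD(\cJ_j,\cI)\le T$. Averaging over $j$, we obtain
\[
\min_j\cW(\cA^{(j)})\le\Big(1-\frac1m\Big)\cW^*+\frac Tm+\frac T{m(t-1)}\le\Theta+\frac Tt,
\]
which proves the claim. The output has risk at most $(1+1/t)(\Theta+T/t)\le\Theta+3T/t\le\Theta+\varepsilon T$.
\end{proof}

The approximation scheme needs a continuity estimate.

\begin{lemma}\label{lem:cont}
For a bounded kernel, if $\E_n(\Delta_{I'}-\Delta_I)_+\le\xi$, then $D(J,I')\le D(J,I)+\sqrt{\psi(\xi)}$ for every $J$.
\end{lemma}

\begin{proof}
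We may assume that $w=|J|/n>0$. By \eqref{eq:concave} and Jensen's inequality,
\[
D(J,I')-D(J,I)\le w^{-1}\,\E_n\psi\big((\Delta_{I'}-\Delta_I)_+\big)\le\psi(\xi)/w.
\]
The difference is also at most $D(J,I')\le w$. The smaller of these bounds is at most $\sqrt{\psi(\xi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
We first reduce the small covariate clusters to singletons. We then treat the large ones by a regularity argument of the kind used for dense optimization problems \cite{AKK,FK}. Choose positive rational constants $\xi$, $\theta\le1/m$, $\zeta$ and $L$, in this order, such that
\[
(m+1)\sqrt{\psi(\xi)}\le\frac\delta2,\qquad
m(m\theta)^{1-2/q}M^{2/q}\le\xi,\qquad
\zeta=\frac{\theta\xi}3,\qquad
ML^{1-q/2}\le\zeta .
\]

\emph{Small clusters.} Take an optimal biclustering $(\cA,\cB)$, numbered so that $|\cI_1|\ge p/m$. In every cluster with fewer than $\theta p$ covariates, keep only the covariate given by Lemma~\ref{lem:basic}(b). Add the set $K$ of all removed covariates to $\cI_1$. Since $|K|\le m\theta p$, H\"older's inequality gives
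\[
\E_n(\Delta_{\cI_1\cup K}-\Delta_{\cI_1})_+\le\frac mp\sum_{i\in K}\E_n\Delta_i\le m(m\theta)^{1-2/q}M^{2/q}\le\xi .
\]
By Lemma~\ref{lem:cont}, the new partition $\cA'$ has $\cW(\cA',\cB)\le\cW^*+\sqrt{\psi(\xi)}$. Each of its clusters is a singleton or has at least $\theta p$ elements.

\emph{Large clusters.} Define functions on $\cJ^2$ by $Y_i=\zeta\lfloor\min(\Delta_i,L)/\zeta\rfloor$. Since $(\Delta_i-L)_+\le L^{1-q/2}\Delta_i^{q/2}$,
\begin{equation}\label{eq:trunc}
\frac1p\sum_i\E_n|\Delta_i-Y_i|\le2\zeta .
\end{equation}
Let $k=\lceil(L/\zeta)^4\rceil$. For pairs $\omega_1,\dots,\omega_k\in\cJ^2$, put
\[
G_{ii'}=\E_n(Y_iY_{i'}),\qquad \widehat G_{ii'}=\frac1k\sum_{a=1}^kY_i(\omega_a)Y_{i'}(\omega_a).
\]
If the pairs are independent and uniform, then $\E|G_{ii'}-\widehat G_{ii'}|\le L^2/\sqrt k\le\zeta^2$. We can therefore fix pairs with $p^{-2}\sum_{i,i'}|G_{ii'}-\widehat G_{ii'}|\le\zeta^2$. Call $(Y_i(\omega_a))_{a\le k}$ the \emph{signature} of covariate $i$. There are at most $F=(L/\zeta+1)^k$ signatures.

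Suppose that $|I|\ge\theta p$ and that $I'$ has as many covariates of each signature as $I$. The vector $z=\mathbf 1_{I'}-\mathbf 1_I$ satisfies $\sum_iz_iY_i(\omega_a)=0$ for each $a$, so $z^\top\widehat Gz=0$. Hence
\[
\E_n\Big(\frac1p\sum_iz_iY_i\Big)^2=\frac{z^\top(G-\widehat G)z}{p^2}\le\zeta^2 .
\]
Together with \eqref{eq:trunc} and $|I'|=|I|$, this gives
\begin{equation}\label{eq:close}
\E_n|\Delta_{I'}-\Delta_I|\le3\zeta/\theta=\xi .
\end{equation}

\emph{The algorithm.} Enumerate the $k$ pairs, the singleton clusters with their covariates, and the number of covariates of each signature in every other cluster. For each feasible choice, list one partition that realizes it. The list has at most $n^{2k}(p+1)^{m(F+1)}$ members. For the pairs fixed above, one member has the same singletons and the same counts as $\cA'$. By \eqref{eq:close} and Lemma~\ref{lem:cont}, its risk with $\cB$ is at most $\cW^*+(m+1)\sqrt{\psi(\xi)}\le\cW^*+\delta/2$. Apply Lemma~\ref{lem:rows} with $t\ge2/\delta$ to every member and return the best result. All risks are at most $1$, so the output is a $\delta$-minimizer.
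\end{proof}

\subsection{Lower bounds from bipartite expansion}

The reduction has two stages. The first produces a problem about the averages of a nonnegative matrix. The second turns the matrix into data.

Let $a=(a_{ri})$ be a nonnegative matrix with rows $r\in R$ and columns $i\in\cI$. Define
\[
\bar a_r(I)=\frac1{|I|}\sum_{i\in I}a_{ri},\qquad
u_r(a,\cA)=\min_j\bar a_r(\cI_j),\qquad
\val(a)=\min_{\cA}\frac1{|R|}\sum_{r\in R}u_r(a,\cA).
\]
Since $\bar a_r(\cI)$ is a weighted average of the numbers $\bar a_r(\cI_j)$, we always have
\begin{equation}\label{eq:cap}
u_r(a,\cA)\le\bar a_r(\cI).
\end{equation}

Fix a rational $\eta\in(0,1/3)$. Take an instance of Theorem~\ref{thm:KS} with $\tau=\gamma=\eta$, and put $\kappa=\beta|V|$. We may assume that $\kappa\ge1/\eta$, since otherwise the instance is decided in polynomial time by trying all sets of size $\lceil\kappa\rceil$.

\begin{lemma}\label{lem:gadget}
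One can construct in polynomial time a nonnegative matrix $a$ with $1-2\eta\le\bar a_r(\cI)\le1$ for all $r$, such that $\val(a)\le3\eta$ in the {\sc Yes} case and $\val(a)\ge(1-2\eta)/m$ in the {\sc No} case.
\end{lemma}

\begin{proof}
The rows are the pairs $(x,t)\in U\times[m]$, and we call $t$ the type of the row. The columns consist of disjoint sets $C_1,\dots,C_m$ and one further column $\star$. Here $C_1=V$, $|C_2|=\lceil|V|^2/\eta\rceil$, and $|C_t|=1$ for $t\ge3$. Define a matrix $a^0$ by the table
\begin{center}
\begin{tabular}{lccc}
\toprule
Row $(x,t)$ & $i\in C_t$ & $i\in C_{t'}$, $t'\ne t$ & $i=\star$\\
\midrule
$t=1$ & $|V|\cdot\mathbf 1\{xi\in E\}$ & $1$ & $1+\eta\kappa$\\
$t\ge2$ & $0$ & $1$ & $1+|C_t|$\\
\bottomrule
\end{tabular}
\end{center}
and put $a=a^0/(1+\eta)$.

A row of $a^0$ of type $t\ge2$ has sum exactly $p$. The row $(x,1)$ has sum $p-|V|+\eta\kappa+|V|\deg x$, which differs from $p$ by at most $|V|^2\le\eta p$. This gives the bounds on $\bar a_r(\cI)$.

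\emph{The {\sc Yes} case.} Let $|S|\ge\kappa$ and $|N(S)|\le\eta|U|$. Take
\[
\cI_1=S\cup\{\star\},\qquad \cI_2=C_2\cup(V\setminus S),\qquad \cI_t=C_t\quad(t\ge3).
\]
In $a^0$, a row of type $t\ge3$ has mean $0$ on $\cI_t$. A row of type $2$ has mean at most $|V|/|C_2|\le\eta$ on $\cI_2$. A row $(x,1)$ with $x\notin N(S)$ has mean $(1+\eta\kappa)/(1+|S|)\le2\eta$ on $\cI_1$. The other rows make up a fraction at most $\eta$ of $R$, and they have $u_r(a,\cA)\le1$ by \eqref{eq:cap}. Thus $\val(a)\le3\eta$.

\emph{The {\sc No} case.} Define the saving of a nonempty set of columns by
\[
\Sigma(I)=\sum_{r\in R}\big(1-\bar a^0_r(I)\big)_+ .
\]
In any one column, the entries below $1$ all lie in rows of a single type. By convexity, every $I$ therefore satisfies
\begin{equation}\label{eq:save}
\Sigma(I)\le\frac1{|I|}\sum_{i\in I}\sum_{r\in R}(1-a^0_{ri})_+\le|U| .
\end{equation}

Now suppose that $\star\in I$, and let $S=I\cap V$. For a row $r=(x,t)$,
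\[
\sum_{i\in I}(a^0_{ri}-1)=
\begin{cases}
\eta\kappa-|S|+|V|\cdot|\{i\in S:xi\in E\}|,&t=1,\\
|C_t|-|I\cap C_t|,&t\ge2.
\end{cases}
\]
This is negative only if $t=1$, $|S|>\eta\kappa$ and $x\notin N(S)$. In the {\sc No} case there are at most $\eta|U|$ such rows. Hence $\Sigma(I)\le\eta|U|$.

In every partition $\cA$, one cluster contains $\star$. Applying \eqref{eq:save} to the other $m-1$ clusters gives
\[
\sum_{r\in R}\big(1-u_r(a^0,\cA)\big)\le\sum_{j=1}^m\Sigma(\cI_j)\le(m-1+\eta)|U| .
\]
Since $|R|=m|U|$, we get $\val(a^0)\ge(1-\eta)/m$, and so $\val(a)\ge(1-2\eta)/m$.
\end{proof}

For the second stage, let $b$ be a nonnegative matrix with rows $R$. Let $v_1,\dots,v_d\in\HH$ have nonnegative inner products, and put $h=2\max_\ell\norm{v_\ell}^2$. Consider the $n=d|R|$ individuals
\begin{equation}\label{eq:data}
X^i_{(r,\ell)}=\sqrt{b_{ri}}\;v_\ell,\qquad (r,\ell)\in R\times[d].
\end{equation}
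Let $Q(u)$ be the optimal kernel $m$-means cost of the points $\sqrt u\,v_1,\dots,\sqrt u\,v_d$, that is,
\[
Q(u)=\min\ \frac1d\sum_j\frac1{|P_j|}\sum_{\ell,\ell'\in P_j}\psi\big(u\norm{v_\ell-v_{\ell'}}^2\big).
\]
The minimum is over partitions of $[d]$ into at most $m$ nonempty sets $P_j$. If $\norm{v_\ell-v_{\ell'}}\ge1$ whenever $\ell\ne\ell'$, then the term of $P_j$ in the sum is at least $(|P_j|-1)\psi(u)$. In that case
\begin{equation}\label{eq:Q}
Q(u)\ge(1-m/d)\,\psi(u).
\end{equation}

\begin{lemma}\label{lem:transfer}
The data \eqref{eq:data} satisfy
\[
\min_{\cA}\frac1{|R|}\sum_{r\in R}Q\big(u_r(b,\cA)\big)\le\cW^*\le\psi\big(h\val(b)\big),
\qquad
T\ge\frac1{|R|}\sum_{r\in R}Q\big(\bar b_r(\cI)\big).
\]
Moreover, all values of $\Delta_{\cI}$ are at most $h\max_r\bar b_r(\cI)$.
\end{lemma}

\begin{proof}
Let $O_r=\{r\}\times[d]$. Two individuals of $O_r$ satisfy
\[
\Delta_I\big((r,\ell),(r,\ell')\big)=\bar b_r(I)\norm{v_\ell-v_{\ell'}}^2 .
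\]
Lemma~\ref{lem:basic}(a) and the monotonicity of $\psi$ therefore give, for every biclustering,
\[
\cW(\cA,\cB)\ge\sum_{r\in R}\sum_{j=1}^mD(\cJ_j\cap O_r,\cI_j)\ge\frac1{|R|}\sum_{r\in R}Q\big(u_r(b,\cA)\big).
\]
The bound on $T$ follows in the same way from $T\ge\sum_rD(O_r,\cI)$.

Since the inner products are nonnegative,
\begin{equation}\label{eq:dist}
\Delta_I\big((r,\ell),(s,\ell')\big)\le\frac h2\big(\bar b_r(I)+\bar b_s(I)\big).
\end{equation}
This proves the last assertion. Finally, let $\cA$ attain $\val(b)$, and assign each $O_r$ to a cluster that attains $u_r(b,\cA)$. Draw a uniform individual, and then a second one uniformly from the same cluster $j$. Both individuals are uniformly distributed, and the risk is the expectation of $\psi(\Delta_{\cI_j})$ for this pair. By Jensen's inequality and \eqref{eq:dist}, it is at most $\psi(h\val(b))$.
\end{proof}

In the applications below, the coordinates in \eqref{eq:data} are nonnegative and of polynomial size, but may be irrational. Rounding them down to $O(\log np)$ binary digits preserves \eqref{eq:dist}. By \eqref{eq:concave}, it changes $T$ and all risks by less than any prescribed constant. Since $T$ will be bounded below by a positive constant, we ignore this rounding.

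\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Choose $\alpha\in[0,\lambda)$ with $\psi(\alpha)=\rho\,\psi(\lambda)$. With $a$ from Lemma~\ref{lem:gadget}, put $b_{ri}=\alpha+(\lambda-\alpha)a_{ri}$. Let $v_1,\dots,v_d$ be orthogonal with $\norm{v_\ell}^2=1/2$, where $d>m$. Then $h=1$ and \eqref{eq:Q} holds. The function
\[
g(u)=\psi\big(\alpha+(\lambda-\alpha)u\big)/\psi(\lambda)
\]
is continuous, nondecreasing and concave, with $g(0)=\rho$ and $g(1)=1$. Hence $g(u)\ge\rho+(1-\rho)u\ge u$ on $[0,1]$. By \eqref{eq:cap}, all the numbers $u_r(a,\cA)$ lie in this interval.

Lemmas~\ref{lem:gadget} and \ref{lem:transfer} now give $\Delta_{\cI}\le\lambda$ and
\[
(1-m/d)(1-2\eta)\le T/\psi(\lambda)\le1 .
\]
They also give
\begin{align*}
\cW^*/\psi(\lambda)&\le g(3\eta)&&\text{in the {\sc Yes} case},\\
\cW^*/\psi(\lambda)&\ge\Big(1-\frac md\Big)\Big(\rho+(1-\rho)\frac{1-2\eta}m\Big)&&\text{in the {\sc No} case}.
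\end{align*}
As $d\to\infty$ and $\eta\to0$, the ratio $T/\psi(\lambda)$ tends to $1$, and the two bounds tend to $\rho$ and $\rho+(1-\rho)/m$. Fix $d$ large and $\eta$ small, and apply Theorem~\ref{thm:KS}.
\end{proof}

For these vectors, \eqref{eq:dist} is an equality whenever $\ell\ne\ell'$. Such pairs form a fraction $1-1/d>1/2$ of all pairs. When $\rho=0$ and $\lambda=1$, they have $\Delta_{\cI}\in[1-2\eta,1]$, as used in Section~\ref{sec:gauss}.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
\emph{Bounded kernels.} Take $v_\ell=\ell$ for $\ell\in[d]$, with $d>m$, and $b=\lambda a$. Then $h=2d^2$ and \eqref{eq:Q} holds. Put $c=(1-m/d)(1-2\eta)\psi(\lambda)$. Since $\psi(\lambda u)\ge u\psi(\lambda)$ on $[0,1]$, Lemmas~\ref{lem:gadget} and \ref{lem:transfer} give $c\le T\le1$. They give $\cW^*\ge c/m$ in the {\sc No} case and $\cW^*\le\psi(6d^2\lambda\eta)$ in the {\sc Yes} case. Choosing $d$ and $\lambda$ large, and then $\eta$ small, makes $c$ arbitrarily close to $1$ and the last bound arbitrarily close to $0$.

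\emph{The linear kernel.} We need real numbers that $m$ centers cannot summarize much better than the single center $0$. For an integer $L>4m$, let $v_1,\dots,v_d$ contain the value $2^k$ exactly $4^{L-k}$ times, for $k=1,\dots,L$. Put $\nu=d^{-1}\sum_\ell v_\ell^2$. Each of the $L$ values contributes $\nu/L$ to $\nu$.

Let $\chi(x)=(2x-x^2)_+$. For real centers $c_1,\dots,c_m$ and $v>0$,
\[
\min_j(v-c_j)^2\ge v^2\Big(1-\sum_j\chi(c_j/v)\Big).
\]
The function $\chi$ vanishes outside $(0,2)$ and is at most $\min(1,2x)$ on this interval. Thus, for every real $c$,
\[
\sum_k\chi(c2^{-k})\le1+1+1+\tfrac12+\tfrac14+\dots=4 .
\]
It follows that $Q(u)=uQ(1)\ge(1-4m/L)\nu u$.

Take $b=a$ and put $c'=(1-4m/L)(1-2\eta)$. The center $0$ in \eqref{eq:disp} shows that $T\le\nu$. Lemmas~\ref{lem:gadget} and \ref{lem:transfer} give $T\ge c'\nu$. They give $\cW^*\ge c'\nu/m$ in the {\sc No} case and $\cW^*\le3\cdot4^L\eta$ in the {\sc Yes} case. Choose $L$ large and then $\eta$ small.

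In both cases Theorem~\ref{thm:KS} completes the proof.
\end{proof}

\subsection{The lower bound from satisfiability}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
\emph{The formula.} Apply Theorem~\ref{thm:Has} with $1/8-\epsilon=3/25$. Make three copies $z^{(1)},z^{(2)},z^{(3)}$ of each variable $z$. Replace each clause $y_1\vee y_2\vee y_3$, where the $y_k$ are literals, by the three clauses
\[
y_1^{(1)}\vee y_2^{(2)}\vee y_3^{(3)},\qquad
y_2^{(1)}\vee\neg y_2^{(2)},\qquad
y_3^{(1)}\vee\neg y_3^{(3)} .
\]
A satisfiable formula remains satisfiable. If all three new clauses hold, then the first copy of the variables satisfies the original clause. In the unsatisfiable case, every assignment therefore violates at least $1/25$ of the new clauses. Each new clause contains at most one variable from each copy. By repeating all clauses equally often, we may assume that there are $25w$ of them, where the integer $w$ exceeds any prescribed constant.

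\emph{The data.} There is one covariate for each variable $z^{(k)}$, with the list of clusters $\Lambda(z^{(k)})=\{2k-1,2k\}$. Placing it in cluster $2k-1$ will mean false, and placing it in cluster $2k$ will mean true. There are also covariates $o_1,\dots,o_m$, with $\Lambda(o_t)=\{t\}$. The \emph{home} of the literal $z^{(k)}$ is $2k-1$, and the home of $\neg z^{(k)}$ is $2k$. A literal is thus true exactly when its variable is not placed in its home.

The individuals are the $25w$ clauses together with $w$ \emph{guards} of each type $t\in[m]$, so $n=(m+25)w$. Set $X_r^i=t$ if $t\in\Lambda(i)$ and one of the following holds:
\begin{itemize}
\item $r$ is a guard of type $t$;
\item $r$ is a clause containing a literal with home $t$ whose variable is not $i$.
\end{itemize}
At most one $t$ qualifies, because a clause has at most one variable from each copy. If none qualifies, set $X_r^i=m+r$. We call this value \emph{private}, since no other individual takes it.

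\emph{The satisfiable case.} Place the variables according to a satisfying assignment. Place $o_t$ and the guards of type $t$ in cluster $t$. Place each clause in the home of one of its true literals. Every entry of bicluster $t$ then equals $t$, so $\cW^*=0$.

\emph{The unsatisfiable case.} Take any biclustering. Let $K_j\subseteq\cJ_j$ be a largest set of individuals that agree on all of $\cI_j$. Call an individual \emph{covered} if it lies in some $K_j$ with $|K_j|\ge2$. We claim that at least $w$ individuals are not covered.

The claim is clear if some type has no covered guard, so suppose that every type has one. Covered members of $K_j$ have no private value on the nonempty set $\cI_j$. Hence no $K_j$ contains guards of two types, and we may renumber the clusters so that $K_t$ contains a covered guard of type $t$. Then $t\in\Lambda(i)$ for every $i\in\cI_t$, so $\cA$ encodes a truth assignment. A clause in $K_t$ has the value $t$ on all of $\cI_t$. It therefore has a literal with home $t$, necessarily unique, whose variable is outside $\cI_t$. This literal is true. Thus every covered clause is satisfied. At least $w$ clauses are violated, which proves the claim. It follows that
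\[
\sum_j\big(|\cJ_j|-|K_j|\big)\ge w-m .
\]

Finally, fix $\eta\in(0,1)$ and an integer $C$ with $\psi(C^2)\ge1-\eta$, and multiply all entries by $Cp$. This does not affect the satisfiable case. Two individuals that differ somewhere on $\cI_j$ now have $\Delta_{\cI_j}\ge C^2$. Each member of $\cJ_j$ differs on $\cI_j$ from at least $|\cJ_j|-|K_j|$ members of $\cJ_j$. Hence
\[
\cW(\cA,\cB)\ge\frac{1-\eta}n\sum_j\big(|\cJ_j|-|K_j|\big)\ge\frac{(1-\eta)(w-m)}{(m+25)w}\ge\frac1{m+26},
\]
provided that $\eta$ is small and $w$ is large in terms of $m$.
\end{proof}

\end{document}
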